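# The Exact Minimax Error of ODE Filtering over Long Horizons, and a Proximal Method That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the states of a nonlinear ODE can be recovered from one long, noisy time series. Suppose that the samples are $h$ apart, the noise is Gaussian with variance $\sigma^2$, and perturbations grow or decay at exponential rate at most $\Lambda$. As $h\to0$, the minimax mean square error per coordinate is $(1+o(1))\,\sigma^2\Lambda h/\log(1/h)$. The upper bound is attained by the block coordinate descent proximal algorithm (BCD-prox), started from the raw data with unknown parameters. It needs no stability, hyperbolicity or ergodicity, and it is uniform in the length of the series. The lower bound holds for a single weakly forced pendulum. We also show that BCD-prox is nearly optimal on the pseudo-orbits around each individual trajectory, and that it beats every online filter by an unbounded factor on every system with positive entropy.

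## 1 Introduction

Long, noisy records of nonlinear systems are common, yet little is known about how much of the noise a correct ordinary differential equation (ODE) model allows one to remove. On a fixed time interval, the solutions form a regular finite-dimensional family and classical regression theory applies. That theory fails once the record is much longer than the time over which the system is predictable.

We study this question through the BCD-prox algorithm of Raziperchikolaei and Bhat [1]. As in their work, filtering means estimating all the clean states from the whole record. BCD-prox starts at the data and decreases the ODE residual by alternating parameter steps and proximal state steps. Its authors found it accurate on long series, on chaotic systems and under heavy noise. Their theory concerns convergence of the iterates. It does not address accuracy, since every discrete trajectory, for every parameter, has zero residual.

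We prove that BCD-prox, with a bounded parameter set and an explicit stopping rule, has mean square error at most

$$
(1+o(1))\,\frac{\sigma^2\Lambda h}{\log(1/h)} \tag{1}
$$

on every record whose duration is large compared with $\log(1/h)$. We also prove that no estimator can improve the constant in the worst case. The duration has no upper limit, and the noise level $\sigma$ is fixed but arbitrary. For sparsely coupled systems the bound is uniform in the dimension. The algorithm knows neither $\sigma$ nor $\Lambda$.

Earlier guarantees fall into three groups. The first concerns a fixed time interval. It includes the theory of spline-based and two-step estimators [2, 3, 4]. It also includes the work of Paulin et al. [5], who show that maximum a posteriori estimation is asymptotically optimal as $\sigma^2h\to0$, even under partial observation. The constants in these results depend on the interval.

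The second group allows long records but restricts the dynamics. Lalley [6] and Lalley and Nobel [7] recover orbits of hyperbolic or expansive maps under small bounded noise. They also show that homoclinic pairs prevent exact recovery under Gaussian noise. McGoff et al. [8] prove consistency of maximum likelihood parameter estimates for systems with strong statistical properties.

The third group consists of the closest relatives of BCD-prox. Gradient descent noise reduction [9, 10], pseudo-orbit data assimilation [11] and Newton shadowing [12] all reduce the residual starting from the data. Their long-horizon analyses rely on hyperbolic structure and small errors, and Ridout and Judd [10] identify tangencies as an essential obstacle. To our knowledge, no earlier result gives the optimal error when hyperbolicity is not assumed.

Several of our tools are classical. The stopping rule is a discrepancy principle [13, 14]. The upper bound uses time-weighted norms in the manner of Kato [15] and a relative energy in the spirit of Dafermos [16]. The lower bound combines the separatrix map [17] with the anti-integrable limit [18].

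Section 2 states the problem and the algorithm. Section 3 shows what online filters cannot do. Section 4 proves an oracle inequality for BCD-prox and deduces (1). Section 5 proves the matching lower bounds.

## 2 Problem and Proposed Solution

Consider a system in $\mathbb R^d$ that is affine in its parameter, as in the convergence theory of [1]:

$$
\dot x=f(t,x,\theta)=f_0(t,x)+\sum_{a=1}^p\theta_af_a(t,x).
$$

The case $p=0$ is allowed. For an unknown parameter $\theta^*$ and an unknown solution $x$, we observe

$$
Y(i)=X(i)+Z(i),\qquad X(i)=x(t_i),\quad t_i=ih,\quad i=1,\dots,T.
$$

Put $L=Th$, $N=dT$ and $\ell=\log(1/h)$, and assume $L\ge1$.

An *array* is a finite sequence in $\mathbb R^d$. We write $|U|_2$ for the Euclidean norm of all its entries and $|U|_\infty$ for the maximum norm. We set $\|U\|=|U|_2/\sqrt N$, with corresponding inner product $\langle\cdot,\cdot\rangle$. Thus $\mathbb E\|\hat X-X\|^2$ is the mean square error per coordinate.

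Let $(\partial U)(i)=(U(i+1)-U(i))/h$, and let $f(U,\theta)(i)=f(t_i,U(i),\theta)$ for $i<T$. The Euler objective of [1] is

$$
E(U,\theta)=h^2\,|\partial U-f(U,\theta)|_2^2 .
$$

**Algorithm 1 (BCD-prox).** The inputs are $Y$, a parameter set $\Theta$ and any fixed $\lambda>0$. Put $\delta=he^{\sqrt\ell}$ and $X^0=Y$. For $n=1,2,\dots$:

1. Choose $\theta^n\in\arg\min_{\theta\in\Theta}E(X^{n-1},\theta)$.
2. Choose $X^n\in\arg\min_U\{E(U,\theta^n)+\lambda|U-X^{n-1}|_2^2\}$.
3. Stop if $n\ge\lambda h^{-2}$ and $\|\partial X^n-f(X^n,\theta^n)\|\le\delta$, or if $n=\lfloor\lambda h^{-3}\rfloor$.

Return the last iterate $(\hat X,\hat\theta)$.

This differs from the Euler algorithm of [1] in three ways: the parameter set is bounded, the stopping rule is different, and we omit the final forward integration. As in the theory of [1], the minimizations are exact. Ties may be broken in any measurable way.

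We make the following assumptions, with a constant $K\ge1$. A prime on $f$ or $f_a$ denotes differentiation in $x$.

**(A1)** Each $f_a$, $0\le a\le p$, is $C^2$. We have $|\partial_tf_a|_\infty\le K$, and $f_a'$ and $\partial_tf_a'$ have operator norm at most $K$. The bound $|f_a''[\xi,\eta]\cdot\zeta|\le K|\xi||\eta||\zeta|$ holds with any one of the three Euclidean norms replaced by the maximum norm.

**(A2)** $|\partial X|_\infty\le K$, $\|f_a(X)\|\le K$ for $1\le a\le p$, and $\|\partial X-f(X,\theta^*)\|\le Kh$.

**(A3)** $\Theta$ is compact and convex, lies in $\{|\theta|\le K\}$, and contains the ball of radius $1/K$ about $\theta^*$. Also $\|\sum_{a\ge1}\beta_af_a(X)\|\ge|\beta|/K$ for all $\beta\in\mathbb R^p$.

**(A4)** The entries $z$ of $Z$ are independent, with mean $0$, variance $\sigma^2$ and $\mathbb Ee^{|z|/K}\le2$.

For fixed $d$, (A1) only asks for bounded derivatives. A smooth autonomous field satisfies it after a cutoff outside a box containing the trajectory. If each coordinate interacts with boundedly many others, as in Lorenz-96, then $K$ depends on the side of the box but not on $d$.

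A sampled solution along which $\dot x$ and the $f_a$ have bounded entries satisfies (A2), by Taylor's theorem. Theorems 2 and 3 hold for any array satisfying these assumptions, whether or not it comes from a solution. Assumption (A4) covers Gaussian and Laplace noise.

Unless stated otherwise, constants $c,C$ depend only on $K,p,\lambda,\sigma$, and on the exponents $\Lambda,\kappa$ where these appear. We write $a\lesssim b$ for $a\le C\ell^Cb$. The step $h$ is below a threshold with the same dependence. *None of these quantities depends on $T$ or $d$.*

## 3 Conceptual Comparison with Online Filters

An estimator is *online* if $\hat X(i)$ depends only on $Y(1),\dots,Y(i)$. Extended Kalman, ensemble and particle filters are online. The authors of [1] attribute the advantage of BCD-prox over the extended Kalman filter to its batch nature. The next theorem, a discrete version of Duncan's information argument [19], supplies one half of that comparison.

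**Theorem 1.** *Fix a known autonomous $C^1$ field and a compact invariant set $\mathcal A$ on which the time-one map has topological entropy $\mathsf h$. Let the noise be Gaussian. As $h\to0$ and $L\to\infty$, every online estimator satisfies*

$$
\sup_{x(0)\in\mathcal A}\mathbb E\|\hat X-X\|^2\ge(2\mathsf h/d-o(1))\,\sigma^2h .
$$

*Proof.* Constants in this proof may depend on the system. Fix $\epsilon>0$. The variational principle gives a measure $\mu$, invariant under the time-one map, and a finite partition of $\mathcal A$ with $\mu$-null boundaries and entropy rate at least $\mathsf h-\epsilon$. Draw $x(0)$ from $\mu$.

For each integer $1\le j\le L$, the average of the observations in $[j-\sqrt h,j]$ estimates $x(j)$ consistently, uniformly in $j$. So the cell containing $x(j)$ can be guessed with error probability $o(1)$. By Fano's inequality, the mutual information $\mathcal I$ between $x(0)$ and $Y$ is at least $L(\mathsf h-\epsilon-o(1))$.

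Now apply the chain rule to $\mathcal I$, and bound the $i$th term by the divergence from a Gaussian centered at $\hat X(i-1)$, with $\hat X(0)=0$. This gives

$$
2\sigma^2\mathcal I\le\sum_i\mathbb E|X(i)-\hat X(i-1)|^2 .
$$

Since $|X(i)-X(i-1)|\le Ch$, Minkowski's inequality yields

$$
\sqrt{2\sigma^2\mathcal I}\le\big(N\,\mathbb E\|\hat X-X\|^2\big)^{1/2}+C\sqrt{hL}+C .
$$

The claim follows from $L/N=h/d$. ∎

A batch method can use later observations to correct errors in unstable directions. What it cannot easily remove are perturbations that nearly solve the linearized equation. To count these, put $A=f'(X,\theta^*)$, acting pointwise in time, and define

$$
D=\partial-A,\qquad k(S)=\#\{\text{eigenvalues of }D^*D\text{ in }[0,1/S]\}.
$$

Eigenvalues are counted with multiplicity, so $k(S)\ge d$. We show next that $k$ governs the error of BCD-prox.

## 4 Convergence

**Basic inequalities.** Put $\|u\|_1^2=\|u\|^2+\|\partial u\|^2$ and $[u]=(\|u\|\|u\|_1)^{1/2}$. Comparing $|u(i)|^2$ with its mean over $i$ gives, for arrays of length $T$ or $T-1$,

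$$
\max_i|u(i)|^2\le CNh\,[u]^2 . \tag{2}
$$

Summation by parts, with (2) for the two boundary terms, gives

$$
|\langle V,\partial u\rangle|\le C\|V\|_1[u]. \tag{3}
$$

Let $F(e)\beta=\sum_{a\ge1}\beta_af_a(X+e)$ and $F=F(0)$. By (A1) and (A2),

$$
\|F\beta\|_1\le C|\beta|,\qquad \|f_a'(X)u\|_1\le C\|u\|_1,\qquad \|F(e)-F(\tilde e)\|\le C\|e-\tilde e\|.
$$

Taking $V=F\beta$ in (3) and using (A3) gives $|\beta|\le C([u]+\|\partial u-F\beta\|)$. Young's inequality then yields

$$
\|u\|_1+|\beta|\le C(\|u\|+\|\partial u-F\beta\|). \tag{4}
$$

The same bound holds with $D$ in place of $\partial$ on the right. Define the residual

$$
R(e,\vartheta)=\partial(X+e)-f(X+e,\theta^*+\vartheta).
$$

For $\theta^*+\vartheta\in\Theta$, inequality (4) implies

$$
|\vartheta|\le C(\|e\|+\|R(e,\vartheta)\|+h). \tag{5}
$$

Write $e_n=X^n-X$ and $\vartheta_n=\theta^n-\theta^*$. Put $\tau=h^2/\lambda$, $s_n=(n+1)\tau$ and $\omega_n=1+s_n^{-1/4}$. The symbol $\Delta$ denotes the increment from iteration $n-1$ to iteration $n$. The state step minimizes $\|R(e,\vartheta_n)\|^2+\|e-e_{n-1}\|^2/\tau$. So the residuals $\bar R_n=R(e_{n-1},\vartheta_n)$ and $R_n=R(e_n,\vartheta_n)$ satisfy

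$$
\|R_n\|^2+\|\Delta e_n\|^2/\tau\le\|\bar R_n\|^2,\qquad \|\bar R_{n+1}\|\le\|R_n\|. \tag{6}
$$

**The linearized algorithm.** Let $(u_n,\alpha_n)$ be the iterates obtained by replacing $R(e,\vartheta)$ with $Du-F\alpha$, leaving $\alpha$ unconstrained, and starting from $u_0=Z$. Put

$$
\bar r_n=Du_{n-1}-F\alpha_n,\qquad r_n=Du_n-F\alpha_n,\qquad \dot u_n=\Delta u_n/\tau .
$$

The optimality conditions are $F^*\bar r_n=0$ and $\dot u_n=-D^*r_n$.

Let $Q$ be the orthogonal projection onto the range of $F$, and let $\Pi=I-Q$. Define

$$
G=I+\tau D^*QD,\qquad H=G^{-1/2}D^*\Pi DG^{-1/2}.
$$

Then $I\preceq G\preceq CI$ and $0\preceq\tau H\preceq CI$. The iteration reads $G\Delta u_n=-\tau D^*\Pi Du_n$, so

$$
G^{1/2}u_n=(I+\tau H)^{-n}G^{1/2}u_0 . \tag{7}
$$

By the spectral theorem, for any initial array,

$$
\|u_n\|+s_n^{1/2}\|\Pi Du_n\|+s_n\|\dot u_n\|+s_n^{3/2}\|\Pi D\dot u_n\|\le C\|u_0\|. \tag{8}
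$$

Moreover $\|r_n\|\le\|\bar r_n\|=\|\Pi Du_{n-1}\|$ and $\|\partial r_n\|\le\|\partial^*r_n\|\le\|\dot u_n\|+C\|r_n\|$. Together with (4), this shows that each of the arrays

$$
V=u_n,\qquad V=s_n^{1/2}r_n,\qquad V=s_n\dot u_n
$$

satisfies $\|V\|\le C\|u_0\|$ and $\|V\|_1\le C\omega_n^2\|u_0\|$. For $n=0$ we use only the first.

By (2), every entry of $V$ is therefore a linear form in $Z$ whose coefficient vector has Euclidean norm at most $C\omega_n\sqrt h$. By Bernstein's inequality, its absolute value exceeds $y\,\omega_n\sqrt h$ with probability at most $Ce^{-cy}$.

Let $\Omega$ be the event that, for all three arrays and all $n\le\lambda h^{-3}$, the entries exceeding $\ell^2\omega_n\sqrt h$ in absolute value form an array of norm at most $h^{10}$. Markov's inequality and a union bound over $n$ give $\mathbb P(\Omega^c)\le h^{20}$. No union bound over the entries is needed.

On $\Omega$, assumption (A1) gives, for every array $e$ and every $\theta\in\Theta$,

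$$
\|V\|\lesssim\omega_n\sqrt h,\qquad \|(f'(X+e,\theta)-f'(X,\theta))V\|\lesssim\omega_n\sqrt h\,\|e\|+h^{10}. \tag{9}
$$

The same holds for the transposed matrices. The normal equations and (3) give $|\alpha_n|\le C[u_{n-1}]$. Hence, by (4),

$$
\|u_n\|_1\lesssim\omega_n^3\sqrt h,\qquad [u_n]+|\alpha_n|\lesssim\omega_n^2\sqrt h . \tag{10}
$$

Finally, $\dot u_n$ obeys the same recursion as $u_n$, so we may apply (8) to it from iteration $\lceil n/2\rceil$ onward. Since $\Delta\bar r_{n+1}=\tau\Pi D\dot u_n=\tau D\dot u_n-F\Delta\alpha_{n+1}$, this and (4) give, for $n\ge2$,

$$
\|\Delta\bar r_n\|\lesssim\tau\omega_n\sqrt h\,s_n^{-3/2},\qquad |\Delta\alpha_n|\lesssim\tau\omega_n^3\sqrt h\,s_n^{-1}. \tag{11}
$$

**Comparison of the two algorithms.** Put

$$
w_n=e_n-u_n,\qquad \beta_n=\vartheta_n-\alpha_n,\qquad v_n=R_n-r_n,\qquad \bar v_n=\bar R_n-\bar r_n .
$$

Direct substitution gives $v_n=\partial w_n-F\beta_n-q_n$, where

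$$
\begin{aligned}
q_n={}&\big(f(X+e_n,\theta^n)-f(X+u_n,\theta^n)\big)+(F(u_n)-F)\vartheta_n\\
&+\big(f(X+u_n,\theta^*)-f(X,\theta^*)-Au_n\big)-R(0,0).
\end{aligned}
$$

By (9) and (A2), on $\Omega$,

$$
\|q_n\|\lesssim\|w_n\|+\omega_n\sqrt h\,|\vartheta_n|+\omega_n^2h . \tag{12}
$$

Likewise $\bar v_n=\partial w_{n-1}-F\beta_n-\bar q_n$, where $\bar q_n$ obeys (12) with $w_{n-1}$ in place of $w_n$.

Because $T$ is unbounded, a small $\|w_n\|$ says nothing about the largest entry of $w_n$. We therefore cannot treat terms quadratic in $w_n$ as small. The following proof is arranged so that every product needing a pointwise bound has a factor from the linearized algorithm.

**Theorem 2.** *Assume (A1)–(A4), and run the iteration without stopping. There is a constant $C_2$ such that on $\Omega$, whenever $1\le s_n\le h^{-1}\ell^{-C_2}$,*

$$
\|v_n\|\lesssim h,\qquad \|w_n\|+|\beta_n|\lesssim h\sqrt{s_n}.
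$$

*Proof.* **Part 1: the first iterations.** Consider $s_n\le s_*:=\ell^{-C_1}$, where $C_1$ is chosen below. Define

$$
\Gamma_n=\max_{m\le n}\big(s_m^{1/2}\|w_m\|+s_m\|w_m\|_1\big),
$$

so that $\Gamma_0=0$. We show that $\Gamma_{n-1}\le h^{3/4}$ implies $\Gamma_n\lesssim h$. Write $s=s_n$, and note that $\omega_n\asymp s^{-1/4}$.

We first claim that

$$
|\beta_n|\lesssim(h+s^{1/4}\Gamma_{n-1})/s. \tag{13}
$$

By (10), $|\alpha_n|\lesssim\sqrt{h/s}$. If $s\le h$ or $|\alpha_n|>1/K$, then $1\lesssim\sqrt{h/s}$. In that case $|\beta_n|\le2K+|\alpha_n|\lesssim h/s$.

Otherwise $s>h$ and $\theta^*+\alpha_n\in\Theta$. The variational inequality for the parameter step gives $\langle\bar R_n,F(e_{n-1})\beta_n\rangle\ge0$. Hence

$$
\langle\bar R_n,F\beta_n\rangle\ge-C\|e_{n-1}\|\|\bar R_n\||\beta_n| .
$$

Insert $\bar R_n=\bar r_n+\partial w_{n-1}-F\beta_n-\bar q_n$ on the left. Using $F^*\bar r_n=0$, (3) and (A3), we get

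$$
|\beta_n|\le C\big([w_{n-1}]+\|\bar q_n\|+\|e_{n-1}\|\|\bar R_n\|\big).
$$

Here $[w_{n-1}]\le C\Gamma_{n-1}s^{-3/4}$. Since $s>h$ and $\Gamma_{n-1}\le h^{3/4}$,

$$
\|e_{n-1}\|\lesssim\sqrt h\,s^{-1/4},\qquad \|\bar R_n\|\le\|R(e_{n-1},0)\|\le C(h+\|e_{n-1}\|_1)\lesssim\sqrt h\,s^{-3/4}.
$$

Also $\|\bar q_n\|\lesssim\Gamma_{n-1}s^{-1/2}+h/s+h^{1/4}|\beta_n|$. Absorbing the last term proves (13).

Next, $|\vartheta_n|\sqrt{h/s}\lesssim h/s+|\beta_n|$. This follows from $|\vartheta_n|\le2K$ if $s\le h$, and from $|\vartheta_n|\le|\alpha_n|+|\beta_n|$ otherwise. With (12) we obtain

$$
|\beta_n|+\|q_n\|+|\vartheta_n|\sqrt{h/s}\lesssim\frac{h+s^{1/4}\Gamma_n}{s},\qquad \|v_n\|\lesssim\frac{h+\Gamma_n}{s}. \tag{14}
$$

Let $A_n=f'(X^n,\theta^n)$. The state step satisfies $\Delta e_n=-\tau(\partial-A_n)^*R_n$. Subtracting the linearized equation gives

$$
\Delta w_n/\tau+\partial^*\partial w_n=g_n+\tilde g_n,
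$$

where

$$
\begin{aligned}
g_n&=\partial^*(F\beta_n+q_n)+\sum_{a\ge1}\vartheta_{n,a}f_a'(X)^*r_n,\\
\tilde g_n&=A_n^*v_n+(A_n-f'(X,\theta^n))^*r_n .
\end{aligned}
$$

Let $\|\cdot\|_{-1}$ be the norm dual to $\|\cdot\|_1$. By (3) and (10),

$$
\|f_a'(X)^*r_n\|_{-1}\le C([u_n]+|\alpha_n|)\lesssim\sqrt{h/s}.
$$

By (9), the second term of $\tilde g_n$ has norm

$$
\lesssim\sqrt h\,s^{-3/4}\big(\sqrt h\,s^{-1/4}+\Gamma_ns^{-1/2}\big),
$$

and $\sqrt h\,s^{-1/4}\le C$ because $s\ge\tau$. Thus (14) gives

$$
\|g_n\|_{-1}\lesssim(h+s^{1/4}\Gamma_n)/s,\qquad \|\tilde g_n\|\lesssim(h+\Gamma_n)/s .
$$

The corresponding bounds hold at all earlier iterations. Now use

$$
w_n=\sum_{m=1}^n\tau(I+\tau\partial^*\partial)^{-(n-m+1)}(g_m+\tilde g_m).
$$

For $a\in\{0,\tfrac12,1\}$ we have

$$
\|(I+\partial^*\partial)^a(I+\tau\partial^*\partial)^{-(n-m+1)}\|\le Cs_{n-m}^{-a},\qquad \sum_{m=1}^n\frac{\tau}{s_{n-m}^{a}s_m}\le C\ell s_n^{-a}.
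$$

It follows that $\Gamma_n\lesssim h+s_*^{1/4}\Gamma_n$, with constants independent of $C_1$. For $C_1$ large, $\Gamma_n\lesssim h$, which closes the induction.

Let $n_*$ be the last index with $s_{n_*}\le s_*$. By (14),

$$
\|w_{n_*}\|+\|v_{n_*}\|+|\beta_{n_*}|\lesssim h. \tag{15}
$$

**Part 2: the remaining iterations.** From now on $\omega_m\lesssim1$. Let $n>n_*$ with $s_n\le1/h$, and suppose that $\|w_m\|\le\sqrt h$ for $n_*\le m<n$.

By (6), (9) and (15), all residuals from $R_{n_*}$ onward have norm $\lesssim\sqrt h$, and so does $\Delta e_n$. Together with (5) and (10), this gives

$$
\|e_m\|+|\vartheta_m|+|\beta_m|\lesssim\sqrt h,\qquad n_*\le m\le n. \tag{16}
$$

Define $\mathcal E>0$ by

$$
\mathcal E^2=h^2+\max_{n_*<m\le n}\big(\|\bar v_m\|^2+\|v_m\|^2\big)+\sum_{n_*<m\le n}\|\Delta w_m\|^2/\tau .
$$

We have $\sum\tau/s_m\le C\ell$. So the Cauchy–Schwarz inequality and (15), followed by (4) and (12), give

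$$
\|w_m\|+|\beta_m|\lesssim\sqrt{s_m}\,\mathcal E,\qquad \sum_{n_*<m\le n}s_m^{-1/2}\|\Delta w_m\|\lesssim\mathcal E. \tag{17}
$$

We compare each minimization with the move made by the linearized algorithm.

*Parameter step.* The competitor $\vartheta_{m-1}+\Delta\alpha_m$ is admissible by (11) and (16). Its residual is $R^\circ=R_{m-1}-F(e_{m-1})\Delta\alpha_m$. From $\|\bar R_m\|\le\|R^\circ\|$ and $\bar R_m-R^\circ=-F(e_{m-1})\Delta\beta_m$, we get

$$
\|\bar v_m\|^2\le\|v_{m-1}-(F(e_{m-1})-F)\Delta\alpha_m\|^2+2b_m\cdot\Delta\beta_m, \tag{18}
$$

where $b_m=(F(e_{m-1})-F)^*\bar r_m$. By (9), (11) and (16),

$$
\|(F(e_{m-1})-F)\Delta\alpha_m\|\lesssim\tau h/s_m,\qquad |b_m|\lesssim hs_m^{-1/2},
$$

$$
|b_{m+1}-b_m|\lesssim\sqrt h\,s_m^{-1/2}\|\Delta w_m\|+\tau hs_m^{-3/2}.
$$

Sum $b_m\cdot\Delta\beta_m$ by parts. Against the first term of the last bound, use (16) for $\beta_m$. Against the second term and at the endpoints, use (17). For every $j\le n$ this gives

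$$
\Big|\sum_{n_*<m\le j}b_m\cdot\Delta\beta_m\Big|\lesssim h\mathcal E. \tag{19}
$$

*State step.* Use the competitor $e_{m-1}+\Delta u_m$, whose residual we call $R^\dagger$. Minimality gives

$$
\|R_m\|^2+\|\Delta u_m+\Delta w_m\|^2/\tau\le\|R^\dagger\|^2+\|\Delta u_m\|^2/\tau .
$$

Since $\Delta u_m=-\tau D^*r_m$, this rearranges to

$$
\|v_m\|^2+\|\Delta w_m\|^2/\tau\le\|R^\dagger-r_m\|^2-2\langle r_m,R_m-R^\dagger-D\Delta w_m\rangle . \tag{20}
$$

We have

$$
R^\dagger-r_m=\bar v_m-(B_1-A)\Delta u_m,\qquad R_m-R^\dagger-D\Delta w_m=-(B_2-A)\Delta w_m .
$$

Here $B_1$ and $B_2$ are averages of $f'(X+e,\theta^m)$ over segments on which $\|e\|\lesssim\sqrt h$. By (9) and (16),

$$
\|(B_1-A)\Delta u_m\|\lesssim\tau h/s_m,\qquad \|(B_2-A)^*r_m\|\lesssim hs_m^{-1/2}.
$$

Now add (18) and (20) from $m=n_*+1$ up to any half step. The perturbations of size $\tau h/s_m$ inside the squares contribute $\lesssim h\mathcal E$. So do the inner products in (20), by (17), and the terms $b_m\cdot\Delta\beta_m$, by (19). With (15), we conclude that $\mathcal E^2\lesssim h^2+h\mathcal E$, and so $\mathcal E\lesssim h$.

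Then (17) gives $\|w_n\|+|\beta_n|\lesssim h\sqrt{s_n}$. This is at most $\sqrt h$ when $s_n\le h^{-1}\ell^{-C_2}$ and $C_2$ is large, which closes the induction. ∎

We can now bound the error at the stopping time.

**Theorem 3 (oracle inequality).** *Under (A1)–(A4), for every $S\ge1$,*

$$
\big(\mathbb E\|\hat X-X\|^2\big)^{1/2}\le(1+o(1))\,\sigma\sqrt{\frac{k(S)+C}{N}}+C\delta\sqrt S,
$$

*where $o(1)\to0$ as $h\to0$, uniformly in $T$, $d$ and $S$. The root mean square error of $\hat\theta$ is at most $C$ times this bound. Moreover, the iterate $n_1=\lceil\lambda h^{-2}\rceil$ satisfies $\mathbb E|\theta^{n_1}-\theta^*|^2\le C/N+\delta^2$.*

*Proof.* Work first on $\Omega$. Any quantity that is $\lesssim h$ is $o(\delta)$. At the last iteration covered by Theorem 2, $\|R_n\|\le\|r_n\|+\|v_n\|\lesssim h$. So the algorithm stops at an index $\hat n$ within that range, and $\|r_{\hat n}\|\le2\delta$.

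Let $P$ be the spectral projection of $H$ on $[0,1/S]$, and put $\zeta=\|PG^{1/2}Z\|$. By (7),

$$
\|u_{\hat n}\|\le\|G^{1/2}u_{\hat n}\|\le\zeta+\sqrt S\,\|\Pi Du_{\hat n}\|\le\zeta+2\delta\sqrt S .
$$

If $s_{\hat n}>S\ell^2$, the residual test failed at $\hat n-1$. Then (7) gives

$$
\delta/2\le\|r_{\hat n-1}\|\le\|\Pi Du_{\hat n-2}\|\le Cs_{\hat n}^{-1/2}\big(\zeta+e^{-c\ell^2}\|Z\|\big).
$$

In either case $\sqrt{s_{\hat n}}\lesssim\sqrt S+\zeta/\delta$. By Theorem 2, $\|w_{\hat n}\|\le o(1)(\zeta+\delta\sqrt S)$.

The matrix $G-I$ has rank at most $p$, and $H-D^*D$ has rank at most $3p$. By interlacing,

$$
\mathbb E\zeta^2=\sigma^2\operatorname{tr}(PG)/N\le\sigma^2(k(S)+C)/N .
$$

Off $\Omega$, (6) gives $\|\hat X-Y\|^2\le\hat n\tau\|\bar R_1\|^2\le Ch^{-3}(1+\|Z\|^2)$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(h^7)$ to the mean square error. This proves the first claim, and (5) gives the second.

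Finally, $\alpha_{n_1}$ is linear in $Z$, and $|\alpha_{n_1}|\le C\|Z\|$ by (4) and (8). Hence $\mathbb E|\alpha_{n_1}|^2\le C/N$. The last claim follows because $|\beta_{n_1}|\lesssim h$ on $\Omega$ and $\Theta$ is bounded. ∎

It remains to estimate $k(S)$. Let $\Phi(t,t')$ be the propagator of the variational equation along the solution $x$. Suppose that, for some $\Lambda>0$,

$$
\|\Phi(t,t')\|\le Ke^{\Lambda|t-t'|}\qquad\text{for all }t,t'. \tag{21}
$$

This always holds with $\Lambda$ equal to a Lipschitz constant of $f$.

Some solutions satisfy a stronger condition. We say that $x$ has *type $\kappa$* if the variational equation splits into three invariant subspaces, possibly trivial, with projections of norm at most $K$ and the following properties:

- On the first, $\|\Phi(t,t')\|\le Ke^{-|t-t'|/K}$ for $t\ge t'$.
- On the second, the same bound holds for $t\le t'$.
- On the third, $\|\Phi(t,t')\|\le K(1+|t-t'|)^\kappa$ for all $t,t'$.

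Hyperbolic limit cycles and orbits on hyperbolic attractors have type $0$. Lotka–Volterra cycles have type $1$.

**Theorem 4.** *Let $X$ be a sampled solution satisfying (A1)–(A4) and (21). Uniformly in $T$ and $d$,*

$$
\mathbb E\|\hat X-X\|^2\le(1+o(1))\,\sigma^2\left(\frac{\Lambda h}{\log(1/h)}+\frac{d+C}{dT}\right).
$$

*If $x$ has type $\kappa$, then also $\mathbb E\|\hat X-X\|^2\le h^{1+1/(2\kappa+3)-o(1)}+C/T$.*

*Proof.* Put $(\tilde Du)(i)=(u(i+1)-\Phi(t_{i+1},t_i)u(i))/h$. Then $\|\tilde D-D\|\le Ch$.

For $b\ge1$, cut the indices into blocks of length $2\lceil b/h\rceil+1$, the last possibly shorter. The arrays vanishing at a middle index of every block form a subspace of codimension at most $d+Nh/(2b)$. On this subspace, variation of constants in both directions from the middle indices gives

$$
\|u\|\le Cbe^{\Lambda b}\|\tilde Du\| .
$$

If $hbe^{\Lambda b}$ is small, the same holds for $D$. By the min–max principle,

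$$
k(Cb^2e^{2\Lambda b})\le d+Nh/(2b).
$$

Choose $2\Lambda b=\ell-4\sqrt\ell$ and $S=Cb^2e^{2\Lambda b}$. Then $\delta^2S\le C\ell^2he^{-2\sqrt\ell}=o(h/\ell)$, and Theorem 3 gives the first claim.

For type $\kappa$, require also $u(1)=u(T)=0$. Solve for the first component forward from $i=1$, for the second backward from $i=T$, and for the third from the middle indices. This gives $k(Cb^{2\kappa+2})\le3d+Nh/(2b)$ whenever $hb^{\kappa+1}$ is small. Take $b=h^{-1/(2\kappa+3)}$. ∎

Theorems 1 and 4 complete the comparison of Section 3. On a smooth system with positive entropy and a long record, the worst-case error of every online filter exceeds that of BCD-prox by a factor of order at least $\log(1/h)$.

## 5 Optimality

Theorem 4 pays for $d$ free coordinates in every time window of length $\ell/\Lambda$. This may look wasteful, because an entire solution has only $d$ free coordinates. We show that the loss is unavoidable.

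**A forced pendulum.** Consider $\dot x_1=x_2$, $\dot x_2=\sin x_1$, with energy $\mathcal H=x_2^2/2+\cos x_1-1$. Its separatrix solution $\gamma_0$, with $\gamma_0(0)=(\pi,2)$, satisfies $|\dot\gamma_0(t)|+|\ddot\gamma_0(t)|\le Ce^{-|t|}$. A rotation with small energy $J>0$ has period

$$
\rho=\int_0^{2\pi}\frac{dy}{\sqrt{2J+4\sin^2(y/2)}}=\log(1/J)+O(1),\qquad \frac{d\rho}{dJ}\le-\frac cJ .
$$

The inverse function therefore satisfies $J(\rho)+|J'(\rho)|\le Ce^{-\rho}$ for large $\rho$.

Near $(\pi,2)$, use coordinates $(\phi,\mathcal H)$, where $\phi$ is the time since the unforced orbit crossed $x_1=\pi$. Fix a small coordinate box on which $\cos x_1\le0$. In this box, and in its translates by multiples of $(2\pi,0)$, add the forcing

$$
\chi(\phi)\,\chi_1(\mathcal H)\,g(t-\phi)\,\frac{\partial}{\partial\mathcal H}.
$$

Here $\chi\ge0$ and $\chi_1$ are smooth cutoffs for the box, with $\int\chi=1$ and $\chi_1=1$ near $0$.

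The function $g$ is the $1$-periodic extension of

$$
g(t)=\sum_{m\ge m_0}\chi_2\big(m^2(t-1/m)\big)\,\frac{\eta_m^2}{m}\,\sin\frac{t-1/m}{\eta_m},\qquad \eta_m=m^4e^{-m},
$$

where $\chi_2$ is smooth, supported in $(-\frac14,\frac14)$ and equal to $1$ near $0$. The summands have disjoint supports and $C^2$ norms $O(1/m)$. So $g$ is $C^2$, with norm $O(1/m_0)$.

The symmetric part of the unforced Jacobian has eigenvalues $\pm(1+\cos x_1)/2$. These lie in $[-1,1]$ everywhere, and in $[-\frac12,\frac12]$ on the boxes. Fix $m_0$ so large that the corresponding eigenvalues of the forced system also lie in $[-1,1]$. Then (21) holds with $\Lambda=1$ for every solution. The region $|\mathcal H|\le1$ is invariant, and its solutions satisfy (A1) and (A2) with a common constant.

**Theorem 5 (exact minimax error).** *Let $\Lambda>0$ and let $d$ be even. There exist a single time-periodic $C^2$ field on $\mathbb R^d$, with no unknown parameter, and a set $\mathcal O$ of its solutions satisfying (A1), (A2) and (21) with $K$ depending only on $\Lambda$, such that the following holds. For Gaussian noise, as $h\to0$ and $L/\log(1/h)\to\infty$,*

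$$
\inf_{\tilde X}\ \sup_{x\in\mathcal O}\ \mathbb E\|\tilde X-X\|^2=(1+o(1))\,\frac{\sigma^2\Lambda h}{\log(1/h)},
$$

*where the infimum is over all estimators. Consequently, for large $K$, this is also the minimax error over all systems and solutions satisfying (A1)–(A3) and (21), and BCD-prox attains it.*

*Proof.* Theorem 4 gives the upper bounds. For the lower bound we estimate a Bayes risk. Rescaling time and taking products of independent copies reduces the problem to $\Lambda=1$ and $d=2$. Let $\mathcal O$ consist of the solutions of the forced pendulum with $|\mathcal H|\le1$.

*Step 1: solutions with prescribed delays.* In a box $\dot\phi=1$, so $t-\phi$ is constant and equals the time $c_j$ at which $x_1=\pi+2\pi j$. For small energies, passage through the box changes the energy by exactly $g(c_j)$. The time to the next crossing is exactly the unforced period at the new energy. Thus any increasing sequence with large gaps that satisfies

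$$
J(c_{j+1}-c_j)-J(c_j-c_{j-1})=g(c_j),\qquad j\in\mathbb Z, \tag{22}
$$

is the sequence of crossing times of a solution in $\mathcal O$.

Let $m$ be the largest integer with $\sqrt m\,\eta_m\ge\sqrt h$, and put $\eta=\eta_m$. Then $m\sim\ell/2$ and $\eta\asymp\sqrt{h/m}$. Write $c_j=jm+1/m+\xi_j$, and let $\mathcal G_j(\xi)$ be the left side of (22).

Given any integers $a_j\in[-m,m]$, consider the equation

$$
\xi_j=2\pi\eta a_j+\eta\arcsin\big(m\,\mathcal G_j(\xi)/\eta^2\big) \tag{23}
$$

on the set where $|\xi_j-2\pi\eta a_j|\le\eta$ for all $j$. On this set $g(c_j)=(\eta^2/m)\sin(\xi_j/\eta)$, so (23) implies (22).

On the same set $|\mathcal G_j|\le Ce^{-m}m\eta$, so the argument of the arcsine is $O(m^{-2})$. The right side of (23) depends only on $\xi_{j-1},\xi_j,\xi_{j+1}$, with partial derivatives $O(me^{-m}/\eta)=O(m^{-3})$. It therefore maps the set into itself and contracts both the supremum distance and the $\ell^1$ distance. So each sequence $(a_j)$ determines a solution.

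Fix $j$. Let $\xi^0$ be the fixed point obtained by replacing $a_j$ with $0$, and let $x^0$ be the corresponding solution. Iterating the contraction from $\xi^0$ gives

$$
\sum_l\big|\xi_l-\xi_l^0-2\pi\eta a_j\mathbf 1_{l=j}\big|\le Cm^{-3}\eta|a_j|. \tag{24}
$$

*Step 2: the effect of one delay.* Let $W_l$ be the half-open time window of length $m$ centered at $lm+1/m$. On $W_l$ the solution is $(2\pi l,0)+\gamma(t-c_l)$, where the curve $\gamma$ depends only on the incoming and outgoing energies.

In the box this dependence is smooth, because $g(t-\phi)$ is a constant equal to the difference of the two energies. Outside the box, $\gamma$ solves the unforced equation, whose Jacobian has norm $1$. By Gronwall's inequality, changing the energies by $\epsilon$ changes $\gamma$ and $\dot\gamma$ on the window by at most $Ce^{m/2}\epsilon$.

The energies are $O(e^{-m})$, and so are their derivatives with respect to $\xi$. In particular $\dot\gamma=\dot\gamma_0+O(e^{-m/2})$. Since also $\sup_l|\xi_l|\le e^{-m/2}$, we obtain on $W_l$

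$$
x(t)-x^0(t)=-(\xi_l-\xi_l^0)\,\dot\gamma_0(t-lm-1/m)+O\Big(e^{-m/2}\sum_{|l'-l|\le1}|\xi_{l'}-\xi_{l'}^0|\Big).
$$

Let $V_l$ be the array that samples $-\dot\gamma_0(t-lm-1/m)$ on $W_l$ and vanishes elsewhere. Then $|V_l|_2\le Ch^{-1/2}$, and $|V_l|_2\asymp h^{-1/2}$ if $W_l\subset[0,L]$. For $W_j\subset[0,L]$, sum over the windows and use (24) to get

$$
\Big|X-X^0_j-\nu\frac{V_j}{|V_j|_2}\Big|_2\le Cm^{-5/2},\qquad \nu=2\pi\eta a_j|V_j|_2 . \tag{25}
$$

Here $X_j^0$ samples $x^0$ and does not depend on $a_j$.

*Step 3: the Bayes risk.* Let the $a_l$ be independent and uniform on the integers in $[-m,m]$. To bound the loss on $W_j$ from below, reveal all $a_l$ with $l\ne j$. Then $X_j^0$ is known, and $\nu$ is uniform on a grid with mesh $\asymp m^{-1/2}$ and length $\asymp m^{1/2}$.

If the error in (25) were zero, the data would reduce to one observation from $N(\nu,\sigma^2)$. With probability tending to one, this observation lies inside the range of the grid, at distance at least $m^{1/4}$ from its ends. The posterior variance then tends to $\sigma^2$, by convergence of Riemann sums. So the Bayes risk for $\nu$ in this idealized experiment is at least $\sigma^2-o(1)$.

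By (25), the actual and idealized laws of $Y$ differ by $O(m^{-5/2})$ in total variation. An estimator of $\nu$ clipped to the range of the grid has loss $O(m)$. So the same lower bound holds in the actual experiment.

Given any $\tilde X$, estimate $\nu$ by projecting $\tilde X-X_j^0$ on $V_j/|V_j|_2$ and clipping. Since $V_j$ is supported on $W_j$, (25) gives

$$
\mathbb E\sum_{t_i\in W_j}|\tilde X(i)-X(i)|^2\ge\sigma^2-o(1),
$$

uniformly in $j$. At least $L/m-3$ disjoint windows lie in $[0,L]$. Dividing their total by $N=2T$ gives $(1-o(1))\sigma^2h/(2m)$, and $2m\sim\ell$. ∎

Adding time as a third coordinate to the pendulum gives an autonomous system whose minimax error has the same order.

**Optimality around each trajectory.** Theorem 5 concerns the worst system. The oracle inequality is also nearly sharp for each individual system, once the truth may violate the discrete equations by an amount comparable to the Euler truncation error. Given $X$, define the set of pseudo-orbits

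$$
\mathcal B=\big\{X+e:\ |e|_\infty+|\partial e|_\infty\le\ell\sqrt h,\ \ \|R(e,0)-R(0,0)\|\le h\big\}.
$$

Its members satisfy (A2) and (A3) with a larger constant.

**Theorem 6.** *Assume (A1)–(A4), Gaussian noise and $N\le h^{-K}$. The largest mean square error of BCD-prox on $\mathcal B$ is at most $h^{-o(1)}$ times the minimax error on $\mathcal B$.*

*Proof.* Let $\mathcal V_S$ be the span of the eigenvectors counted by $k(S)$. The discrete cosines of frequency at most $\pi$ span a space of dimension at least $dL=Nh$, on which $\|De\|\le C\|e\|$. So $k(S_0)\ge Nh$ for some constant $S_0\in(0,1]$.

If $S\ge S_0$ and $e\in\mathcal V_S$, then $\|De\|+\|D^*De\|\le C\|e\|$. Applying (2) to $e$ and $De$ gives

$$
|e|_\infty+|\partial e|_\infty\le C\sqrt h\,|e|_2 .
$$

Hence, for a standard Gaussian vector $e$ in $\mathcal V_S$, all entries of $e$ and $\partial e$ have variance $O(h)$. Summing the variances gives $k(S)\le CNh$.

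Let $S$ be the largest number of the form $2^jS_0$, $j\ge0$, with $S\le h^{-1}\ell^{-4}$ and $k(S)/N\ge Sh^2$. We compare both errors with $Sh^2$.

*Upper bound.* Let $D_e$ and $k_e$ be the operator and counting function at $X+e\in\mathcal B$. If $2S>h^{-1}\ell^{-4}$, use $k_e(1)\le CNh$ in Theorem 3. This bounds the error by $Ch\lesssim Sh^2$.

Otherwise $k(2S)<2NSh^2$. Since $\|D_e-D\|\le C\ell\sqrt h\le(8S)^{-1/2}$, we have $1\le k_e(8S)\le k(2S)$. Theorem 3, applied at $\max(8S,1)$, bounds the error by $C\delta^2S=h^{-o(1)}Sh^2$.

*Lower bound.* Let $e$ be $\epsilon$ times a standard Gaussian vector in $\mathcal V_S$, where $\epsilon^2k(S)/N=Sh^2/16$. Then $\epsilon\le1/4$. By Markov's inequality and $N\le h^{-K}$, with probability at least $2/3$ we have

$$
\|e\|\le h\sqrt S/2,\qquad |e|_\infty+|\partial e|_\infty\le\ell\sqrt h .
$$

On this event $\|R(e,0)-R(0,0)\|\le(S^{-1/2}+C\ell\sqrt h)\|e\|\le h$, so $X+e\in\mathcal B$.

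The posterior of $e$ is Gaussian on $\mathcal V_S$, with variance at least $c\epsilon^2$ in each direction. By Anderson's inequality, every estimator has loss at least $c\epsilon^2k(S)/N$ with probability at least $2/3$. Both events occur with probability at least $1/3$. So the minimax error on $\mathcal B$ is at least $cSh^2$. ∎

**Conclusion.** Over long horizons, the best worst-case accuracy for ODE filtering equals that of averaging $\log(1/h)/(\Lambda h)$ samples. BCD-prox reaches it in a number of iterations bounded independently of the length of the record, and it does better automatically on more regular trajectories. Our results assume full observation, the Euler discretization and exact inner minimizations. They leave open whether the constant in Theorem 5 decreases for analytic or autonomous fields.
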